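# BOOTSTRAPPING WITH A RANK-DEFICIENT Ω MATRIX IN VALUE GRADIENT LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Value-gradient learning, VGL(λ), becomes backpropagation through time when λ = 1 and its errors are weighted by a particular matrix Ω. This matrix is singular whenever there are fewer actions than state variables, and it has been argued that full rank is necessary for λ < 1. We show that for a scalar critic it is enough that the Lie brackets of the actuators span the state space. In continuous time, with a greedy policy, the optimal weights are then locally exponentially stable for every smooth non-degenerate critic that can represent the optimum, provided that

$$\lambda\ \ge\ \exp\left(-4\Lambda-4\sqrt{\Lambda^2+\rho\Lambda}\right).$$

Here ρ is the discount rate and Λ > 0 is a spectral gap defined by Ω. With noise on the actions, this threshold is exact in the worst case over drifts, for every such set of actuators in dimension at least two. In contrast, every λ < 1 can be unstable if the critic is an unconstrained vector function, or if the actions control position only through velocity.

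## 1 INTRODUCTION

In Adaptive Dynamic Programming an agent learns a critic, which estimates long-term reward, and chooses its actions greedily with respect to it. In a continuous state space the greedy action depends on the critic's gradient. Dual Heuristic Programming (DHP) learns this gradient directly. VGL(λ) extends DHP with a bootstrapping parameter λ, and reduces to it at λ = 0.

Fairbank, Prokhorov and Alonso [8] found an error-weighting matrix Ω for which VGL(1) coincides with backpropagation through time on the greedy policy. We write VGLΩ(λ) for the algorithm with this matrix. It only weights errors in the directions that the actuators can push. They argue [8, sec. 7.3.4] that this is a problem when λ < 1, since the other components of the gradient are never trained but are still used to form the targets.

However, there are two ways to build the critic. It can output a vector directly, or it can output a scalar which is then differentiated. The components of a gradient are not independent of each other. So we ask: *can the trained components control the untrained ones, and if so, how much bootstrapping does that allow?*

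For a scalar critic they can, provided the actuators satisfy Chow's bracket condition [3]. We prove local convergence with a greedy policy above an explicit threshold on λ, and for all λ in a class of driftless problems (Theorem 1). We give error bounds and a stability condition for linear critics that cannot represent the optimum (Theorem 2). We prove that the threshold, including its constants, cannot be improved (Theorem 3). Finally we prove that the objection of [8] is correct for vector critics, and for systems like their vertical lander (Theorem 4).

Earlier results for DHP with function approximation include the instabilities found by Werbos [17], and an example by Fairbank and Alonso [7] that diverges with a greedy policy even when Ω is used. For a fixed policy, Tsitsiklis and Van Roy [16] proved convergence of linear TD(λ), and we borrow their use of the stationary distribution. Devraj, Kontoyiannis and Meyn [5] analyse least-squares learning of value gradients for a fixed policy, with all components weighted. Gradient norms also appear in Ollivier's analysis of TD for reversible policies [13], and in the error bounds of [12] for elliptic diffusions.

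Three qualitative ideas used here are older. Baxter and Bartlett [1] compared the length of a trace to a mixing time. Dayan and Singh [4] used freedom from curl as a consistency condition in learning. A discrete connectivity condition similar to Chow's identifies rewards in inverse reinforcement learning [9]. We know of no earlier result that links the stability of VGL to Lie brackets, or gives a sharp spectral threshold for it.

Section 2 defines the algorithm, and section 3 gives the convergence proof. Section 4 proves sharpness, and section 5 treats the cases where bootstrapping fails. Section 6 gives two examples, and section 7 concludes.

## 2 THE VGLΩ(λ) ALGORITHM IN CONTINUOUS TIME

### 2.1 Preliminary Definitions

**Model:** The state $x$ lies on a flat $n$-dimensional torus, and all given functions are smooth. Vector fields act on functions as directional derivatives. The motion is

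$$dx=\Big(b+\sum_{i=1}^m a_iX_i\Big)dt+\sqrt2\sum_jY_j\circ dB_j ,$$

where $b$ is the drift, the $X_i$ are the actuators, and the $B_j$ are independent Brownian motions. We write $X$ for the $m\times n$ matrix with rows $X_i$, and $Xf=X\nabla f$ for a scalar function $f$. The actuators are *bracket generating* if they and their iterated Lie brackets span $\mathbb R^n$ at every point. The drift is not included in these brackets.

**Reward:** The reward rate is $r=r_0(x)-c(a)$, discounted at rate $\rho>0$. The action cost has positive definite Hessian, and $g=(\nabla c)^{-1}$ is defined on all of $\mathbb R^m$. This includes quadratic costs and the sigmoid construction of [6] used in [8]. We assume that the Bellman equation has a smooth solution $V^*$, which is then the optimal value function.

**Critic and greedy policy:** A *vector critic* is a smooth function $G(x,w)\in\mathbb R^n$ with finitely many weights $w$. A *scalar critic* is one with $G=\nabla V(x,w)$. In [8] these are called DHP-style and GDHP-style critics. The greedy policy, and the continuous-time form of the matrix in [8, eq. 7.13], are

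$$\pi=g(XG),\qquad \Omega=X^Tg'(XG)\,X .$$

Since $g'$ is positive definite, $\Omega$ has the same kernel as $X$. We write $r^\pi$ and $b^\pi$ for the reward and total drift under $\pi$, and $V^\pi$ for its value function. Its generator is $L=b^\pi+\sum_jY_j^2$.

**Noise:** We allow either of two models.

- *Additive noise:* $Y_j=\sqrt\nu\,\partial_j$ with $\nu>0$. Here we set $\varepsilon=\nu/\max_x\|\Omega(x)\|$.
- *Action noise:* $Y_i=\sqrt\varepsilon X_i$ with $\varepsilon>0$, the actuators are bracket generating, and $c(a)=|a|^2/2$.

In both models $\varepsilon\Omega\preceq\sum_jY_jY_j^T$, with equality for action noise.

We use the following standard consequences of elliptic and hypoelliptic regularity [2, 10, 14]. Each smooth policy has a unique stationary density $\mu$, which is smooth and positive. For $\zeta>0$ the operator $\zeta-L$ is invertible on smooth functions, and $L$ is invertible on smooth functions of $\mu$-mean zero. These inverses, and each $X_i$ applied to them, are bounded on every Sobolev space. A Neumann series therefore shows that they, and averages against $\mu$, depend smoothly on $w$.

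### 2.2 The Weight Update

We measure λ per unit time, so a time-step $\Delta t$ uses $\lambda^{\Delta t}$. Put $\kappa=-\ln\lambda$. The continuous-time mean of the target in [8, eq. 7.3] is

$$G'(x)=\int_0^\infty e^{-(\rho+\kappa)t}\,\mathbb E_x\left[(Dx_t)^T(\nabla r^\pi+\kappa G)(x_t)\right]dt, \tag{1}$$

where $Dx_t$ is the Jacobian of $x_t$ with respect to $x_0$. We study the mean weight update along the agent's own trajectories:

$$\dot w_k=\int\Big(\frac{\partial G}{\partial w_k}\Big)^T\Omega\,(G'-G)\,d\mu . \tag{2}$$

The policy, the target, $\Omega$ and $\mu$ all change with $w$.

For a scalar critic, define

$$K=(\rho+\kappa-L)^{-1},\qquad T=K(\rho-L)=I-\kappa K .$$

By the chain rule, equation 1 gives $G'=\nabla K(r^\pi+\kappa V)$. Hence $G'-G=\nabla W$, where

$$W=K\big(r^\pi+(L-\rho)V\big)=T(V^\pi-V). \tag{3}$$

For λ = 0 we use the limit of $\kappa(G'-G)$ as $\kappa\to\infty$, which is the DHP error per unit time. This amounts to omitting $K$ from equation 3 and taking $T=\rho-L$.

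**Safe values of λ:** A critic is *admissible* if $G(\cdot,w^*)=\nabla V^*$ for some $w^*$, and the functions $X\,\partial G/\partial w_k$ are linearly independent there. The second condition says that every direction in weight space changes the policy. A value of λ is *safe*, for a given problem and type of critic, if $w^*$ is locally exponentially stable under equation 2 for every admissible critic of that type.

### 2.3 The Actuator Gap

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Define

$$\langle f,h\rangle_\Omega=\varepsilon\int\nabla f^T\Omega\nabla h\,d\mu=\langle Sf,h\rangle,\qquad Sf=-\mu^{-1}\operatorname{div}(\mu\,\varepsilon\Omega\nabla f),$$

and let $\|\cdot\|_\Omega$ be the corresponding seminorm. The *actuator gap* of a policy is

$$\Lambda=\inf\Big\{\|f\|_\Omega^2:\ \|f\|=1,\ \int f\,d\mu=0\Big\}.$$

It depends on the drift only through $\mu$ and $\Omega$.

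**Lemma 1** *If the actuators are bracket generating, then $\Lambda>0$, and $Sf=\Lambda f$ for some smooth $f$ with $\|f\|=1$.*

**Proof:** Hörmander's estimate [10] gives $\|f\|_{H^s}\le C(\|f\|_\Omega+\|f\|)$ for some $s>0$. So $S$ has discrete spectrum, and by hypoellipticity its eigenfunctions are smooth. If $Sf=0$ then $Xf=0$. Every bracket then annihilates $f$, so $f$ is constant. ■

## 3 A CONVERGENCE PROOF FOR VGLΩ(λ) WITH A SCALAR CRITIC

We first reduce stability to the sign of the quadratic form

$$q(\varphi)=\langle\varphi,T\varphi\rangle_\Omega ,$$

and then bound this form using the actuator gap.

### 3.1 Linearising with a Greedy Policy

Let $J$ be the Jacobian of the right-hand side of equation 2. For a direction $\xi$ in weight space, put $\varphi=\sum_k\xi_k\,\partial V/\partial w_k$. From now on a dot denotes the derivative in this direction.

**Lemma 2** *With a greedy policy,*

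$$\dot Lf=\nabla\varphi^T\Omega\nabla f,\qquad \dot W=-T\varphi+K(\nabla\varphi^T\Omega\nabla W), \tag{4}$$

*where the last term is absent for λ = 0. At $w^*$ we have $\varepsilon\,\xi^TJ\xi=-q(\varphi)$.*

**Proof:** The first formula follows from $\dot\pi=g'X\varphi$. The greedy action maximises $r+a\cdot XV$, so the change of policy makes no first-order contribution to $r^\pi+(L-\rho)V$. The derivative of that expression is therefore $(L-\rho)\varphi$. Together with $\dot K=K\dot LK$, this gives the second formula.

At $w^*$ the function $W$ is constant. So every term in the derivative of equation 2 vanishes except the one containing $\dot W=-T\varphi$. ■

It follows that λ is safe if $q(\varphi)>0$ whenever $X\varphi\not\equiv0$. Conversely, if $q(\varphi)<0$, then the one-weight critic $V^*+w\varphi$ is admissible and its optimum is repelling.

### 3.2 Bounding the Effect of Bootstrapping

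For $\kappa<\infty$ and $\Lambda>0$, define

$$\sigma=\rho+\frac\kappa2,\qquad \theta=\frac{\kappa}{4\sqrt{\sigma\Lambda}} .$$

The condition $\theta\le1$ says that $\kappa^2\le8\Lambda(\kappa+2\rho)$. Equivalently,

$$\lambda\ \ge\ \lambda_c:=\exp\left(-4\Lambda-4\sqrt{\Lambda^2+\rho\Lambda}\right). \tag{5}$$

**Lemma 3** *For smooth $\varphi$, let $u=K\varphi$, $z=(\sigma-L)u$ and $y=\kappa u/2$. Then $\varphi=z+y$, $T\varphi=z-y$, and*

$$q(\varphi)=\|z\|_\Omega^2-\|y\|_\Omega^2,\qquad \|y\|_\Omega\le\theta\|z\|_\Omega . \tag{6}$$

*If $\theta\le1$, then $q(\varphi)>0$ for every non-constant $\varphi$.*

**Proof:** The identities follow from $\varphi=(\rho+\kappa-L)u$ and $T\varphi=(\rho-L)u$. For the inequality, subtract a constant so that $\varphi$ has mean zero. Then $u$ and $z$ have mean zero too.

Stationarity gives $\int L(u^2)\,d\mu=0$, and hence $-\langle u,Lu\rangle=\sum_j\|Y_ju\|^2\ge\|u\|_\Omega^2$. Therefore

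$$\begin{aligned}\|u\|_\Omega^2&\le\langle u,z\rangle-\sigma\|u\|^2\\&=\frac{\|z\|^2}{4\sigma}-\sigma\Big\|u-\frac z{2\sigma}\Big\|^2\\&\le\frac{\|z\|_\Omega^2}{4\sigma\Lambda}.\end{aligned} \tag{7}$$

Multiplying by $\kappa^2/4$ proves equation 6.

Now let $\varphi$ be non-constant, so that $\|z\|_\Omega>0$. If $\theta<1$ then $q(\varphi)>0$. If $\theta=1$ and $q(\varphi)=0$, then equality holds throughout equation 7, so $u=z/2\sigma$. But then $y=\kappa z/4\sigma$ with $\kappa/4\sigma<1/2$, which makes $q(\varphi)$ positive, a contradiction. ■

### 3.3 Convergence Conditions

**Theorem 1** *Let the actuators be bracket generating, the critic scalar and the policy greedy.*

*(a) Every $\lambda\ge\lambda_c$ is safe, where Λ is evaluated at the optimal policy. Moreover $\lambda_c<1$.*

*(b) With action noise, $b=0$ and $\operatorname{div}X_i=0$ for all $i$, every $\lambda\in[0,1]$ is safe.*

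*(c) For every λ and any weights, if $\Omega(G'-G)=0$ everywhere, then $G=\nabla V^*$.*

**Proof:** Part (a) follows from Lemmas 1, 2 and 3.

For part (b), the optimal generator is $L=\varepsilon\sum_iX_i^2+\sum_i(X_iV^*)X_i$. This equals $-S$ with $\mu\propto e^{V^*/\varepsilon}$. So for non-constant $u$,

$$\langle u,(\rho-L)u\rangle_\Omega=\rho\|u\|_\Omega^2+\|Su\|^2>0 .$$

This proves the case λ = 0. For $0<\lambda<1$, put $u=K\varphi$ and use the identity

$$q(\varphi)=\|(\rho-L)u\|_\Omega^2+\kappa\langle u,(\rho-L)u\rangle_\Omega, \tag{8}$$

which holds for every problem. The case λ = 1 is in part (a).

For part (c), we have $XW=0$, so $W$ is constant. By equation 3, the Bellman residual $r^\pi+(L-\rho)V$ is a constant $C$. Then $V+C/\rho$ solves the Bellman equation, and so equals $V^*$. ■

For linear critics we can drop the assumption that the optimum is representable.

**Theorem 2** *Let $V=\sum_kw_k\varphi_k$, with the $X\varphi_k$ linearly independent. Suppose that $\Lambda>0$ and $\theta<1$ for the policy concerned.*

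*(a) If the policy and Ω are held fixed, equation 2 converges exponentially from all initial weights.*

*(b) At a stationary point, with either a fixed or a greedy policy,*

$$\|V^\pi-V\|_\Omega\le\frac{1+\theta^2}{1-\theta^2}\,\min_{w'}\|V^\pi-V(\cdot,w')\|_\Omega .$$

*(c) With a greedy policy and $c(a)=|a|^2/2$, a stationary point is locally exponentially stable whenever*

$$M:=\max_x|X(G'-G)|<\frac{\sqrt{\varepsilon\Lambda}}2\cdot\frac{1-\theta}{1+\theta}.$$

**Proof:** Equation 6 gives $q(\varphi)\ge(1-\theta^2)\|z\|_\Omega^2$ and $\|\varphi\|_\Omega\le(1+\theta)\|z\|_\Omega$. Hence

$$q(\varphi)\ge\frac{1-\theta}{1+\theta}\|\varphi\|_\Omega^2 . \tag{9}$$

For part (a), equation 3 shows that the update is affine in $w$, with matrix $-\varepsilon^{-1}\langle\varphi_k,T\varphi_l\rangle_\Omega$. Its symmetric part is negative definite by equation 9.

For part (b), apply Lemma 3 to $\varphi=V^\pi-V$, which we may assume is non-constant. Let $d$ be the minimum in the statement. At a stationary point $\langle\varphi_k,T\varphi\rangle_\Omega=0$ for all $k$, so $0<q(\varphi)\le d\,\|T\varphi\|_\Omega$. By the parallelogram law,

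$$\|\varphi\|_\Omega\|T\varphi\|_\Omega\le\|z\|_\Omega^2+\|y\|_\Omega^2\le\frac{1+\theta^2}{1-\theta^2}\,q(\varphi).$$

Combining these inequalities and cancelling $\|T\varphi\|_\Omega$ gives the bound.

For part (c), Ω does not depend on $w$. Put $\varphi=\sum_k\xi_k\varphi_k$, and let $h$ be $X\varphi\cdot XW$ minus its mean. Then $\|h\|\le M\|\varphi\|_\Omega/\sqrt\varepsilon$. Let $p$ be the mean-zero solution of $-Lp=h$. Differentiating $\int Lp\,d\mu=0$ with $p$ held fixed gives $\varepsilon\int h\,d\dot\mu=\langle\varphi,p\rangle_\Omega$. So by equation 4,

$$\varepsilon\,\xi^TJ\xi=-q(\varphi)+\langle\varphi,Kh\rangle_\Omega+\langle\varphi,p\rangle_\Omega .$$

For both $f=Kh$ and $f=p$ we have $\|f\|_\Omega^2\le\langle f,h\rangle$, and therefore $\|f\|_\Omega\le\|h\|/\sqrt\Lambda$. The last two terms thus total at most $2M\|\varphi\|_\Omega^2/\sqrt{\varepsilon\Lambda}$. Equation 9 now gives $\xi^TJ\xi<0$ for $\xi\ne0$. ■

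## 4 THE THRESHOLD IS EXACT

Throughout this section we use action noise and take $n\ge2$. We fix the actuators, $\varepsilon$, $\rho$ and any smooth positive probability density $\mu$. These determine $S$, $\Lambda$ and $\lambda_c$.

Equation 7 is nearly an equality when $z$ is the eigenfunction of Lemma 1 and $u$ is close to $z/2\sigma$. To arrange this, we need a drift that preserves $\mu$ but acts like extra diffusion. We use the classical enhancement of diffusion by fine shear flows [11], with oscillatory corrections in the manner of convex integration. Energy balances like equation 7 are also used to bound the efficiency of fluid mixing [15].

### 4.1 A Drift that Imitates Diffusion

**Lemma 4** *Let $f$ be smooth and let $\beta,\delta>0$. There are a smooth function $u$ and a smooth vector field $v$, with $\operatorname{div}(\mu v)=0$ and $\|u-f\|\le\delta$, such that*

$$(S-v\cdot\nabla)u=(1+\beta)Sf+e,$$

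*where $|\langle e,\psi\rangle|\le\delta(\|\psi\|+\|\psi\|_\Omega)$ for every smooth $\psi$.*

**Proof:** Write $A=\varepsilon\Omega$, and let $U$ be the open set where $\nabla f^TA\nabla f>0$. Outside $U$ we have $A\nabla f=0$.

*Localisation.* On $U$, the field $Z=A\nabla f/(\nabla f^TA\nabla f)$ satisfies $Zf=1$. By the flow-box theorem, each point of $U$ has a chart in which $x_1=f$ and $Z=\partial_1$. In such a chart the tensor $A$ has $A^{11}>0$, and $A^{1k}=0$ for $k\neq1$.

Choose finitely many smooth functions $0\le\chi_j\le1$, with disjoint compact supports inside such charts, so that $\sum_j\chi_j^2=1$ on all of $U$ except a set of arbitrarily small measure. We replace $\beta Sf$ by

$$-\sum_j\mu^{-1}\operatorname{div}(\mu\beta\chi_j^2A\nabla f).$$

After integrating by parts, the Cauchy–Schwarz inequality bounds the resulting error, tested against $\psi$, by

$$\beta\Big(\int\big(1-\textstyle\sum_j\chi_j^2\big)^2\,\nabla f^TA\nabla f\,d\mu\Big)^{1/2}\|\psi\|_\Omega .$$

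We make this at most $\delta\|\psi\|_\Omega$.

The supports are disjoint, so we can now treat one chart at a time. Let $p$ be the density of $\mu$ in that chart. The term to be produced is

$$-p^{-1}\partial_1(p\beta\chi^2A^{11}). \tag{10}$$

Replace the coordinate $x_2$ by $x_2-tx_1$, for small $t>0$. This leaves $p$ and $A^{11}$ unchanged, and replaces $\partial_1$ by $\partial_1+t\partial_2$. So expression 10, read in the new coordinates, differs from the old one by $O(t)$ uniformly. Also $A^{22}$ increases by $t^2A^{11}$, so it is now positive. Fix $t$ so that the difference is below $\delta/2$, and use the new coordinates.

*Oscillation.* Define the smooth, compactly supported functions

$$\alpha=\chi\sqrt{2\beta A^{11}/A^{22}},\qquad P=pA^{22}\alpha .$$

For large $N$, put $s=Nx_2$ and

$$u=f+N^{-1}\alpha\sin s,\qquad \Psi=-P\cos s+N^{-1}\Psi_1(x,s),$$

$$v=p^{-1}\big((\partial_2\Psi)\,\partial_1-(\partial_1\Psi)\,\partial_2\big).$$

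Here $\Psi_1$ is periodic in $s$ and will be chosen below. The derivatives in $v$ include the dependence through $s$. By construction $\operatorname{div}(pv)=0$.

Since $\partial_1f=1$ and $\partial_2f=0$, direct differentiation gives

$$p\,Su=p\,Sf+NP\sin s+P_1\cos s+O(N^{-1}),$$

$$p\,v\cdot\nabla u=NP\sin s+P\,\partial_1\alpha\,\sin^2s+\alpha\,\partial_1P\,\cos^2s-\partial_2P\,\cos s+\partial_s\Psi_1+O(N^{-1}).$$

The function $P_1$ is smooth, independent of $N$, and supported in the support of $\chi$. On subtracting, the terms of order $N$ cancel:

$$p(S-v\cdot\nabla)u=p\,Sf+H-\partial_s\Psi_1+O(N^{-1}),$$

$$H=(P_1+\partial_2P)\cos s-P\,\partial_1\alpha\,\sin^2s-\alpha\,\partial_1P\,\cos^2s .$$

The average of $H$ over $s$ is

$$\bar H=-\tfrac12\partial_1(P\alpha)=-\partial_1(p\beta\chi^2A^{11}).$$

Take $\Psi_1=\int_0^s(H-\bar H)\,ds'$. This is periodic in $s$, and vanishes outside the support of $\chi$. We have then produced expression 10 with a uniform error $O(N^{-1})$.

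Both $u-f$ and $v$ extend by zero outside the chart. Summing over the charts and taking $N$ large completes the proof. ■

### 4.2 Instability Below the Threshold

**Theorem 3** *Let $0\le\lambda<\lambda_c$, and let $V^*$ be any smooth function. There are a smooth drift $b$ and reward $r_0$ for which $V^*$ is the optimal value function, $\mu$ is the optimal stationary density, and some critic $V^*+w\varphi$ has a repelling optimum.*

*Hence λ is safe for scalar critics in all problems with the given actuators, ε, ρ and optimal density μ if and only if $\lambda\ge\lambda_c$.*

**Proof:** For any $v$ with $\operatorname{div}(\mu v)=0$, the operator $L=-S+v\cdot\nabla$ has stationary density $\mu$. It differs from $\varepsilon\sum_iX_i^2+\sum_i(X_iV^*)X_i$ by a vector field, which we take as $b$. Put

$$r_0=(\rho-L)V^*+\tfrac12|XV^*|^2 .$$

Then $V^*$ solves the Bellman equation, and $L$ is its greedy generator. By Lemma 2, it remains to choose $v$ and $\varphi$ so that $q(\varphi)<0$.

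First let $\lambda>0$. Since $\theta>1$, we have $\kappa>8\Lambda$, and so $\sigma>\Lambda$. Apply Lemma 4 to the eigenfunction $f$ of Lemma 1, with $\beta=\sigma/\Lambda-1$. Writing $z=2\sigma f$, we obtain

$$(\sigma-L)u=z+\sigma(u-f)+e .$$

Let $\bar u=(\sigma-L)^{-1}z$ and $\psi=u-\bar u$. Then

$$\sigma\|\psi\|^2+\|\psi\|_\Omega^2=\langle(\sigma-L)\psi,\psi\rangle\le(\sigma+1)\delta\|\psi\|+\delta\|\psi\|_\Omega .$$

So $\|\bar u-f\|=O(\delta)$, with a constant independent of $v$. With action noise the first line of equation 7 is an equality, so as $\delta\to0$,

$$\|\bar u\|_\Omega^2=\langle\bar u,z\rangle-\sigma\|\bar u\|^2\ \longrightarrow\ \sigma .$$

Take $\varphi=z+\kappa\bar u/2$, so that $K\varphi=\bar u$. By equation 6,

$$q(\varphi)\ \longrightarrow\ 4\sigma^2\Lambda-\frac{\kappa^2\sigma}4=4\sigma^2\Lambda(1-\theta^2)<0 .$$

A sufficiently small δ therefore gives the example.

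For λ = 0, carry out this construction with any value in $(0,\lambda_c)$. Equation 8 then forces $\langle\bar u,(\rho-L)\bar u\rangle_\Omega<0$, and this is $q(\bar u)$ for λ = 0.

The final statement follows by combining this with Theorem 1(a). ■

Taking $X_i=\partial_i$ gives $\Omega=I$ with additive noise. So equation 5 is also the exact worst-case threshold for unweighted VGL(λ) on these fully actuated problems.

## 5 WHEN RANK DEFICIENCY PREVENTS BOOTSTRAPPING

We now show that neither the bracket condition nor the scalar critic can be dropped from Theorem 1. In this section the noise is additive.

Call a smooth function $f$ *position-like* if

$$Xf\equiv0\qquad\text{and}\qquad X(b\cdot\nabla f+\nu\Delta f)\not\equiv0 .$$

The actions then have no direct effect on $f$, but do affect its rate of change.

For a vector critic, the expectation in equation 1 is given by the semigroup with generator

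$$(\mathcal L\psi)_i=L\psi_i+\sum_j(\partial_ib^\pi_j)\psi_j .$$

Let ω be the exponential growth rate of this semigroup on continuous fields, at the optimal policy. We say that the vector targets are *defined* if λ = 0 or $\rho+\kappa>\omega$. The latter condition makes equation 1 converge near the optimum.

**Theorem 4** *(a) If there is a position-like function, then no λ < 1 is safe for scalar critics.*

*(b) Let the actuators be bracket generating, and let Ω be singular on some non-empty open set. Then no λ < 1 for which the vector targets are defined is safe for vector critics.*

*In each case the optimum is repelling for a critic with a single weight.*

**Proof:** For part (a), let $\mathcal N$ be the space of continuous functions that are constant along the integral curves of every $X_i$. It is closed in the uniform norm, and its smooth members are those with $X\psi=0$. A position-like $f$ has $f\in\mathcal N$ and $Lf\notin\mathcal N$.

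We claim that some smooth $\psi\in\mathcal N$ has $T\psi\notin\mathcal N$. For λ = 0, take $\psi=f$. For $0<\lambda<1$, suppose that the claim fails. Since $T=I-\kappa K$, we get $K^jf\in\mathcal N$ for all $j$. Up to sign, these are the Taylor coefficients at $\zeta=\rho+\kappa$ of the analytic function $\zeta\mapsto(\zeta-L)^{-1}f$. That function therefore lies in $\mathcal N$ for all $\zeta\geq\rho+\kappa$. Hence so does the uniform limit

$$Lf=\lim_{\zeta\to\infty}\zeta\big(\zeta(\zeta-L)^{-1}f-f\big),$$

which is a contradiction.

Now put $\varphi=T\psi-t\psi$. Since $X\psi=0$,

$$q(\varphi)=q(T\psi)-t\,\|T\psi\|_\Omega^2 .$$

This is negative for large $t$, and Lemma 2 proves part (a).

For part (b), equation 1 gives

$$G'-G=(\rho+\kappa-\mathcal L)^{-1}\big[\nabla r^\pi+(\mathcal L-\rho)G\big],$$

with the inverse omitted for λ = 0. The square bracket vanishes at $G=\nabla V^*$. Because this $G$ is a gradient, the change of policy contributes $\nabla(\dot r^\pi+\dot b^\pi\cdot G)$ to the derivative of the bracket, and this is zero by greediness. So the Jacobian formula of Lemma 2 holds, with $\mathcal L$ in place of $L$ and a vector field in place of $\nabla\varphi$.

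Take $\mathcal N$ to be the continuous fields $\psi$ with $X\psi=0$. The proof of part (a) applies unchanged once we find a smooth $\psi\in\mathcal N$ with $\mathcal L\psi\notin\mathcal N$.

Suppose there is none. For a smooth $\psi\in\mathcal N$ and any smooth scalar $\chi$,

$$\mathcal L(\chi\psi)=\chi\mathcal L\psi+(L\chi)\psi+2\nu\sum_j\partial_j\chi\,\partial_j\psi .$$

It follows that $X\partial_j\psi=0$ for every $j$. Differentiating $X_i\cdot\psi=0$ then gives $(\partial_jX_i)\cdot\psi=0$, and so $[X_k,X_i]\cdot\psi=0$.

Choose an open set on which $X$ has constant rank less than $n$. At each point of it, these fields $\psi$ span the kernel of $X$. So the span of the actuators is closed under brackets on that set, which contradicts bracket generation. ■

## 6 UNICYCLE AND LANDER EXAMPLES

### 6.1 A Unicycle in a Current

The state is $(x_1,x_2,\vartheta)$, with each coordinate of period $2\pi$. The actuators drive and steer:

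$$X_1=\cos\vartheta\,\partial_1+\sin\vartheta\,\partial_2,\qquad X_2=\partial_\vartheta .$$

The matrix Ω has rank two, and gives no weight to the sideways component of the value gradient. That direction is supplied by $[X_2,X_1]$.

Take action noise and a scalar critic. With no drift, Theorem 1(b) shows that every λ is safe, including λ = 0.

Now add an incompressible drift $b$ and take $r_0=0$, so that the optimal density is uniform. On the position Fourier mode $k$, after a shift in $\vartheta$, the operator $S/\varepsilon$ is $-\partial_\vartheta^2+|k|^2\cos^2\vartheta$. The smallest non-zero eigenvalue occurs at $|k|=1$, and Mathieu's equation gives $\Lambda\approx0.469\,\varepsilon$. So every $\lambda\ge e^{-8\Lambda}\approx e^{-3.75\varepsilon}$ is safe, however strong the current. By Theorem 3, no larger constant in the exponent works for all currents and discount rates.

With additive noise, a scalar critic still has a safe interval $[\lambda_c,1]$. For a vector critic on the same problem, Theorem 4(b) rules out every λ < 1 with defined targets.

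### 6.2 A Periodic Lander

Consider a periodic analogue of the lander of [8], with height $h$, velocity $v$ and gravity $k_g$. We take $dh=\sin v\,dt$ and $dv=(a-k_g)\,dt$, plus additive noise. The only actuator is $\partial_v$.

The function $f=\cos h$ is position-like, because $X(b\cdot\nabla f+\nu\Delta f)=-\sin h\cos v$. By Theorem 4(a), only λ = 1 is safe, even with a scalar critic.

In both examples Ω is one short of full rank. So the rank of Ω does not decide whether bootstrapping is safe.

## 7 CONCLUSIONS

A singular Ω matrix does not by itself prevent bootstrapping. With a scalar critic and bracket-generating actuators, the weighted error controls the whole critic, and VGLΩ(λ) converges locally for every admissible approximator when $\lambda\ge\lambda_c$. For small discount rates, this says that the trace duration $1/\kappa$ should be at least one eighth of the relaxation time $1/\Lambda$, and that fraction is best possible. The choice between scalar and vector critics, which is treated in [8] as a matter of implementation, can decide whether any bootstrapping is safe.

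These results concern the mean update, in continuous time, on a compact state space with noise. The convergence statements for a greedy policy are local. The examples of Theorem 3 use strong, finely varying drifts, so a particular problem may allow a smaller λ. We have not treated actuators that are not bracket generating but admit no position-like function, such as a single actuator with a dense orbit.

## REFERENCES

1. J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.
2. J.-M. Bony. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Annales de l'Institut Fourier*, 19(1):277–304, 1969.
3. W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Mathematische Annalen*, 117:98–105, 1939.
4. P. Dayan and S. P. Singh. Improving policies without measuring merits. In *Advances in Neural Information Processing Systems 8*, pages 1059–1065, 1996.
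5. A. M. Devraj, I. Kontoyiannis, and S. P. Meyn. Differential temporal difference learning. *eprint arXiv:1812.11137*, 2018.
6. K. Doya. Reinforcement learning in continuous time and space. *Neural Computation*, 12(1):219–245, 2000.
7. M. Fairbank and E. Alonso. The divergence of reinforcement learning algorithms with value-iteration and function approximation. In *Proceedings of IJCNN*, pages 3070–3077, 2012.
8. M. Fairbank, D. Prokhorov, and E. Alonso. Approximating optimal control with value gradient learning. In F. Lewis and D. Liu, editors, *Reinforcement Learning and Approximate Dynamic Programming for Feedback Control*, pages 142–161. Wiley-IEEE Press, 2013.
9. J. Fu, K. Luo, and S. Levine. Learning robust rewards with adversarial inverse reinforcement learning. In *Proceedings of ICLR*, 2018.
10. L. Hörmander. Hypoelliptic second order differential equations. *Acta Mathematica*, 119:147–171, 1967.
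11. A. J. Majda and P. R. Kramer. Simplified models for turbulent diffusion: theory, numerical modelling, and physical phenomena. *Physics Reports*, 314:237–574, 1999.
12. W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. *eprint arXiv:2407.05966*, 2024.
13. Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. *eprint arXiv:1805.00869*, 2018.
14. L. P. Rothschild and E. M. Stein. Hypoelliptic differential operators and nilpotent groups. *Acta Mathematica*, 137:247–320, 1976.
15. T. A. Shaw, J.-L. Thiffeault, and C. R. Doering. Stirring up trouble: multi-scale mixing measures for steady scalar sources. *Physica D*, 231:143–164, 2007.
16. J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.
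17. P. J. Werbos. Stable adaptive control using new critic designs. *eprint arXiv:adap-org/9810001*, 1998.
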